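# A Short Proof of the Oracle Inequality for Multivariate Dynamic Quantile Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Llorens-Terrazas (2022) gives an oracle inequality for possibly misspecified multivariate autoregressive quantile forecasts chosen by minimizing the check loss. It assumes a compact parameter set of fixed dimension $p$, and stationary loss and dominating processes with more than $p+2$ moments and stretched-exponential strong mixing. This note proves that theorem from first principles, under the same conditions and with the same rate. The forecast window serves as a ghost sample, which reduces the problem to a single estimate for a weighted sum. That estimate follows by telescoping the function $\log(1+e^x)$. No concentration inequality, coupling or chaining is invoked in the proof. The failure probability improves from order $1/\log T$ to a negative power of the sample size $T$.

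**Keywords:** Conditional quantile, oracle inequality, empirical risk minimization, strong mixing.

**JEL:** C14, C22, C53.

## 1 Introduction

Recursive quantile forecasts, such as the CAViaR of Engle and Manganelli (2004) and its vector version in White, Kim, and Manganelli (2015), are fitted by minimizing the average check loss. Theorem 1 of Llorens-Terrazas (2022), henceforth LT, justifies this practice without assuming a correct model. Under moment and mixing conditions, and in fixed dimension, the fitted forecast has with high probability a conditional out-of-sample risk within $O(\sqrt{\log T/T})$ of the best in its class.

The proof in LT bounds the regret by two suprema and reduces these to four tail estimates. Two of them use truncation at a tuned level, Davydov's covariance inequality and the exponential inequality of Liebscher (1996). The other two use an inequality of Ibragimov (1962).

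This note replaces the four estimates by one and proves it directly. Two observations make this possible.

First, the regret is at most twice the conditional expectation of the largest gap between the out-of-sample and in-sample average losses. If one bounds the *expected excess* of this gap over a threshold, rather than its tail probability, the tower property removes the conditioning. The conditional risk then needs no analysis of its own.

Second, expected excesses of strongly mixing sums are easy to bound. The obstacle in Chernoff's method is that strong mixing controls covariances of bounded variables, while the exponential of a partial sum is large. The function $\log(1+e^x)$ is exponentially small on the left, dominates the positive part of $x$, and has derivative in $(0,1)$. When it replaces $e^x$, dependence costs one mixing coefficient per block, and these costs add. Unbounded summands are handled in the same step.

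Two strands of the literature are relevant.

**Statistical learning theory for time series.** The closest work is LT and its univariate predecessor, Brownlees and Llorens-Terrazas (2021), whose proof has the same architecture. The dominating process and the grid used below come from those papers, and LT traces the covering argument to Jiang and Tanner (2010). Ghost samples go back to Vapnik and Chervonenkis (1971), and combining them with Jensen's inequality is standard for independent data. More recently, Amorino, Brownlees, and Ghosh (2025) and Brock and Nagler (2026) derive oracle inequalities by coupling under $\beta$-mixing, which is not assumed here.

**Deviation inequalities under strong mixing.** The estimate proved below is of Fuk–Nagaev type. Such inequalities are known: Rio (2000, Theorem 6.2) uses coupling, and Dedecker and Merlevède (2016) obtain a related bound by martingale approximation and a Rosenthal inequality. Merlevède, Peligrad, and Rio (2009) prove a Bernstein inequality under geometric mixing, on which Dedecker, Kroll, Merlevède, and Wendler (2026) build maximal inequalities.

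Several devices below are classical: Bernstein's alternating blocks (see Yu, 1994), compensation by the variance as in Freedman (1975), Lindeberg-style telescoping of a smooth function, and the derivation of covariance bounds from Hoeffding's identity as in Rio (1993). The contribution is the short route that results from combining them with the two observations above.

**Outline of the paper.** Section 2 defines the forecasts and the estimator. Section 3 states the theorem, Section 4 derives it from two propositions, and Section 5 concludes. Appendix A contains the remaining proofs. Appendix B concerns the value of the constant and is not used in the proof of the theorem.

## 2 Methodology

**Notation.** Write $\|x\|_1$ for the $\ell_1$ norm, $|||A|||_1$ for the induced matrix norm, and $\|X\|_{L_k}=(\mathbb E|X|^k)^{1/k}$. Let $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. For $\sigma$-algebras $\mathcal G$ and $\mathcal H$, set
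$$\alpha(\mathcal G,\mathcal H)=\sup_{G\in\mathcal G,\,H\in\mathcal H}|\Pr(G\cap H)-\Pr(G)\Pr(H)| .$$
The mixing coefficients of a process $\{X_t\}$ are $\alpha(m)=\sup_s\alpha\big(\sigma(X_t:t\le s),\sigma(X_t:t\ge s+m)\big)$.

### 2.1 The class of forecasts

The series $\{Y_t\}_{t\ge0}$ takes values in $\mathbb R^N$. For $\theta=(\omega',\operatorname{vec}(A)',\operatorname{vec}(B)',\lambda')'\in\Theta\subset\mathbb R^p$, the forecasts are
$$f_{\theta t}=\omega+As_\lambda(Y_{t-1})+Bf_{\theta\,t-1},\qquad f_{\theta0}=f_0. \tag{1}$$
As in LT, there are positive constants $\overline A$, $C_s$ and $\overline B<1$ such that, throughout the class,
$$|||A|||_1\le\overline A,\quad |||B|||_1\le\overline B,\quad \|s_\lambda(y)\|_1\le C_s\|y\|_1,\quad \|s_\lambda(y)-s_{\dot\lambda}(y)\|_1\le C_s\|y\|_1\|\lambda-\dot\lambda\|_1. \tag{2}$$
These are the bounds from which LT builds the dominating process. They enter the proof of the theorem only through (6) below.

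### 2.2 Loss function and estimation

Fix $\tau\in[0,1]^N$ and let $\rho_{\tau_i}(x)=x(\tau_i-I(x<0))$. Suppressing $\tau$ from the notation, define
$$l_t(\theta)=\frac1N\sum_{i=1}^N\rho_{\tau_i}(Y_{it}-f_{\theta it}),\qquad R_T(\theta)=\frac1T\sum_{t=1}^Tl_t(\theta). \tag{3}$$
The estimator $\hat\theta_T$ is any minimizer of $R_T$ over $\Theta$ that is a measurable function of the sample.

## 3 Theory

### 3.1 Framework

**Conditional risk.** Let $M=\lceil\gamma T\rceil$ with $\gamma>0$. Let $\mathbb E_t$ denote expectation given $\mathcal F_t=\sigma(f_0,Y_0,\dots,Y_t)$. It is computed from a regular conditional distribution, so that one version serves all $\theta$. Define
$$L(\theta)=\frac1M\sum_{t=T+1}^{T+M}l_t(\theta),\qquad R(\theta)=\mathbb E_TL(\theta),\qquad R(\hat\theta_T)=\mathbb E_TL(\hat\theta_T). \tag{4}$$

**Dominating process.** With $d_{\theta0}\ge0$ and auxiliary variables $\epsilon_{dt}\ge0$, LT defines
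$$d_{\theta t}=1+C_s(1+\overline A)\|Y_{t-1}\|_1+\|f_{\theta\,t-1}\|_1+\overline Bd_{\theta\,t-1}+\epsilon_{dt}. \tag{5}$$
An induction, given in Appendix A.1, shows that
$$|l_t(\theta)-l_t(\dot\theta)|\le N^{-1}\|\theta-\dot\theta\|_1\,d_{\dot\theta t}\qquad\text{for all }\theta,\dot\theta\in\Theta. \tag{6}$$

**Oracle inequality.** The hypothesis is Condition 1 of LT. As there, its constants are common to all $\theta$ and $\tau$, and $N$, $p$ and $\gamma$ are fixed.

**Condition 1** (Moments and mixing).

*(i) $\Theta$ is compact.*

*(ii) For every $\theta$, each of the processes $\{l_t(\theta)\}$ and $\{d_{\theta t}\}$ is strictly stationary, with mixing coefficients at most $\bar\alpha(m):=\exp(-C_\alpha m^{r_\alpha})$, where $C_\alpha,r_\alpha>0$.*

*(iii) For some $k>p+2$ and $C_L<\infty$, both $\|l_t(\theta)\|_{L_k}$ and $\|d_{\theta t}\|_{L_k}$ are at most $C_L$ for every $\theta$.*

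LT also imposes a condition on the support of $Y_t$, which is not needed. Define
$$v^2=3C_L^2\sum_{h\in\mathbb Z}\bar\alpha(|h|)^{1-2/k},\qquad \sigma=4(3+\gamma^{-1})\,v\sqrt N. \tag{7}$$

**Theorem 1.** *Consider the forecasts (1)–(2) under Condition 1, and let $0<\nu<\frac12\min\{p,\,k-p-2\}$. For all sufficiently large $T$,*
$$R(\hat\theta_T)\le\inf_\Theta R(\theta)+2\sigma\sqrt{\frac{p\log T}{NT}} \tag{8}$$
*with probability at least $1-T^{-\nu}$. Neither $\sigma$ nor the threshold for $T$ depends on $\tau$.*

Theorem 1 of LT asserts that (8) holds for some constant $\sigma$, uniform in $\tau$, with probability at least $1-\log^{-1}T-o(\log^{-1}T)$. It follows because $T^{-\nu}=o(\log^{-1}T)$.

### 3.2 Additional Discussion

**The constant.** The value in (7) contains $\sqrt N$, so (8) should not be read as showing a gain from adding series. The argument in LT needs such a factor too. Its Proposition 3 names a value of $\sigma$ free of $N$ and $\gamma$. With that value, however, the exponential bound obtained in its proof is no smaller than $T^{-p/(4096N)}$, which does not offset a covering number of order $(T/\log T)^{p/2}$.

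That particular value is not claimed here under Condition 1 alone. It is valid if the losses also mix relative to the past of the data:
$$\alpha\big(\mathcal F_t,\sigma(l_{t+m}(\theta))\big)\le\bar\alpha(m)\qquad\text{for all }\theta\in\Theta,\ t\ge0,\ m\ge1. \tag{9}$$
LT uses (9) implicitly when applying Ibragimov's inequality in its Proposition 4. Appendix B shows that under (9) the statement in LT holds with *every* $\sigma>0$. The proof of Theorem 1 does not use (9).

**Initial values.** One may prefer to impose Condition 1 on the stationary solutions of (1) and (5), while computing the estimator and its risk from a fixed $f_0$; see footnote 9 of LT. Appendix A.3 shows that Theorem 1 remains true in that case, provided that also $\nu<1/2$. This again gives the statement in LT.

## 4 Proof of Theorem 1

**Step 1: Basic inequality.** Let $w_t=-1/T$ for $1\le t\le T$ and $w_t=1/M$ for $T<t\le T+M$. The gap between the two average losses is
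$$D(\theta)=L(\theta)-R_T(\theta)=\sum_{t=1}^{T+M}w_t\,l_t(\theta).$$
It is continuous in $\theta$ by (6). It has mean zero because the losses are stationary and the weights sum to zero. Since $R_T(\hat\theta_T)\le R_T(\theta)$, we have $L(\hat\theta_T)-L(\theta)\le D(\hat\theta_T)-D(\theta)$ for every $\theta$. Applying $\mathbb E_T$ gives
$$R(\hat\theta_T)-\inf_\Theta R(\theta)\le2\,\mathbb E_T\sup_\Theta|D(\theta)|. \tag{10}$$

**Step 2: Expected excess of one sum.** Telescoping $\log(1+e^x)$ yields the following inequality.

**Proposition 1.** *Let $Z_1,\dots,Z_n$ be centered and square integrable, and suppose that $\alpha(\sigma(Z_1,\dots,Z_{j-1}),\sigma(Z_j))\le a$ for all $j$. Then, for every real $u$,*
$$\mathbb E\Big(\sum_{j=1}^n(Z_j-\mathbb EZ_j^2)-u\Big)_+\le e^{-u}+e\,n\,a+\sum_{j=1}^n\mathbb E(Z_j-1)_+ .$$

Applying it to alternating blocks gives the one estimate that is needed. Put
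$$\varepsilon_T=(3+\gamma^{-1})\,v\sqrt{\frac{p\log T}{T}},$$
so that the remainder in (8) equals $8\varepsilon_T$.

**Proposition 2.** *Let $\{X_t\}$ be nonnegative, with $\|X_t\|_{L_k}\le C_L$ and mixing coefficients at most $\bar\alpha(m)$. Let $c_t$ be real numbers with $|c_t|=|w_t|$, and let $\mu<\min\{p,\,k/2-1\}$. Then*
$$\mathbb E\Big(\sum_{t=1}^{T+M}c_t(X_t-\mathbb EX_t)-\varepsilon_T\Big)_+\le\varepsilon_T\,T^{-\mu}$$
*for all $T$ above a threshold that depends only on $\mu,p,k,\gamma,C_L,C_\alpha,r_\alpha$.*

Both propositions are proved in Appendix A.2.

**Step 3: Covering.** It remains to add these excesses over a grid.

*Proof of Theorem 1.* Choose $\mu$ with $\nu+p/2<\mu<\min\{p,k/2-1\}$, and let $\delta=T^{-1/2}$. Partition $\mathbb R^p$ into cubes of side $\delta/p$, and pick one point of $\Theta$ in each cube that meets $\Theta$. This grid has at most $KT^{p/2}$ points, with $K$ depending only on $\Theta$. Every $\theta\in\Theta$ is within $\ell_1$ distance $\delta$ of a grid point.

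To each grid point $\dot\theta$ attach the three centered sums
$$D(\dot\theta),\qquad-D(\dot\theta),\qquad\sum_t|w_t|(d_{\dot\theta t}-\mathbb Ed_{\dot\theta t}).$$
Let $U$ be the total of $(S-\varepsilon_T)_+$ over all these sums $S$ and all grid points. Each sum is then at most $\varepsilon_T+U$. By Proposition 2, for large $T$,
$$\mathbb EU\le3KT^{p/2-\mu}\varepsilon_T\le T^{-\nu}\varepsilon_T.$$

Given $\theta$, take a grid point $\dot\theta$ within distance $\delta$. By (6) and $\sum_t|w_t|=2$,
$$|D(\theta)|\le|D(\dot\theta)|+\delta\sum_t|w_t|d_{\dot\theta t}\le\varepsilon_T+U+\delta(2C_L+\varepsilon_T+U)\le2\varepsilon_T+2U .$$
The last inequality holds for large $T$, because $\delta\le1$ and $\delta(2C_L+\varepsilon_T)=o(\varepsilon_T)$. By (10),
$$R(\hat\theta_T)-\inf_\Theta R(\theta)\le4\varepsilon_T+4\,\mathbb E_TU.$$
Thus (8) holds unless $\mathbb E_TU>\varepsilon_T$. By Markov's inequality and the tower property, that event has probability at most $\mathbb EU/\varepsilon_T\le T^{-\nu}$. No constant in the argument depends on $\tau$. □

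## 5 Concluding Remarks

The oracle inequality of LT follows from one bound on an expected excess, summed over one grid. The role of the moment condition is visible in the proof. Up to logarithms, large blocks cost $T^{1-k/2}$ at each of $T^{p/2}$ grid points, and the product tends to zero when $k>p+2$.

The check loss and the recursion enter only through nonnegativity and (6). The argument therefore applies to any nonnegative loss that satisfies (6) and Condition 1.

## A Proofs

### A.1 Two elementary facts

*Proof of (6).* Let $\delta=\|\theta-\dot\theta\|_1$. Each of $\|\omega-\dot\omega\|_1$, $|||A-\dot A|||_1$, $|||B-\dot B|||_1$ and $\|\lambda-\dot\lambda\|_1$ is at most $\delta$. By (1),
$$
\begin{aligned}
f_{\theta t}-f_{\dot\theta t}={}&(\omega-\dot\omega)+(A-\dot A)s_{\dot\lambda}(Y_{t-1})+A(s_\lambda-s_{\dot\lambda})(Y_{t-1})\\
&+(B-\dot B)f_{\dot\theta\,t-1}+B(f_{\theta\,t-1}-f_{\dot\theta\,t-1}).
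\end{aligned}
$$
By (2) and (5), the bound $\|f_{\theta t}-f_{\dot\theta t}\|_1\le\delta d_{\dot\theta t}$ therefore passes from $t-1$ to $t$. It is trivial at $t=0$. Since each $\rho_{\tau_i}$ is 1-Lipschitz, (6) follows. □

*Covariance bounds.* Let $V,W\ge0$ be square integrable with $\alpha(\sigma(V),\sigma(W))\le a$. Writing $V=\int_0^\infty I(V>x)\,dx$, and likewise for $W$, gives Hoeffding's identity
$$\operatorname{Cov}(V,W)=\int_0^\infty\!\!\int_0^\infty\big[\Pr(V>x,W>y)-\Pr(V>x)\Pr(W>y)\big]\,dx\,dy.$$
The integrand is at most $\min\{a,\Pr(V>x),\Pr(W>y)\}$ in absolute value. Hence
$$|\operatorname{Cov}(V,W)|\le e\,a\qquad\text{if }V\le1\text{ and }W\le e. \tag{11}$$
If instead $\|V\|_{L_k},\|W\|_{L_k}\le C_L$, use Markov's inequality and integrate over $z=\max\{x,y\}$. Since $k>3$, this gives a form of Davydov's inequality:
$$|\operatorname{Cov}(V,W)|\le\int_0^\infty2z\min\{a,(C_L/z)^k\}\,dz=\frac{k}{k-2}C_L^2a^{1-2/k}\le3C_L^2a^{1-2/k}. \tag{12}$$

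### A.2 Main Result

*Proof of Proposition 1.* Let $\psi(x)=\log(1+e^x)$. Then $x_+\le\psi(x)\le e^x$, $0<\psi'<1$, and
$$\psi(x+y)-\psi(x)=\log\big(1+\psi'(x)(e^y-1)\big)\le\psi'(x)(e^y-1). \tag{13}$$
Define
$$S_j=-u+\sum_{i\le j}(Z_i-\mathbb EZ_i^2),\qquad \xi_j=\exp\big((Z_j\wedge1)-\mathbb EZ_j^2\big)\in(0,e].$$
Since $e^{z\wedge1}\le1+z+z^2$ for all real $z$, we have $\mathbb E\xi_j\le(1+\mathbb EZ_j^2)\exp(-\mathbb EZ_j^2)\le1$.

Now $S_j=S_{j-1}+\log\xi_j+(Z_j-1)_+$. By (13) and $\psi'<1$,
$$\psi(S_j)-\psi(S_{j-1})\le\psi'(S_{j-1})(\xi_j-1)+(Z_j-1)_+.$$
Because $\mathbb E\xi_j\le1$, the first term on the right has expectation at most $\operatorname{Cov}(\psi'(S_{j-1}),\xi_j)$. This is at most $e\,a$ by (11). Take expectations and sum over $j$. The claim follows from $(S_n)_+\le\psi(S_n)$ and $\psi(S_0)\le e^{-u}$. □

*Proof of Proposition 2.* Set
$$u=p\log T,\qquad b=\sqrt{Tu}/v,\qquad m=\lceil(\log T)^{2/r_\alpha}\rceil,$$
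so that $b\varepsilon_T=(3+\gamma^{-1})u$. Cut $\{1,\dots,T+M\}$ into consecutive blocks $I_1,I_2,\dots$ of length $m$, the last possibly shorter. Let
$$Z_j=b\sum_{t\in I_j}c_t(X_t-\mathbb EX_t).$$
By (12), the inequality $|c_sc_t|\le(c_s^2+c_t^2)/2$ and the definition of $v$,
$$\sum_j\mathbb EZ_j^2\le b^2v^2\sum_tc_t^2=Tu\Big(\frac1T+\frac1M\Big)\le(1+\gamma^{-1})u=b\varepsilon_T-2u.$$
Therefore
$$\Big(\sum_jZ_j-b\varepsilon_T\Big)_+\le\Big(\sum_{j\text{ odd}}(Z_j-\mathbb EZ_j^2)-u\Big)_++\Big(\sum_{j\text{ even}}(Z_j-\mathbb EZ_j^2)-u\Big)_+ .$$

Blocks of equal parity are more than $m$ apart, so Proposition 1 applies to both terms with $a=\bar\alpha(m)\le\exp(-C_\alpha\log^2T)$. Also $(z-1)_+\le|z|^k$, and $\|Z_j\|_{L_k}\le2C_Lbm/(T\wedge M)$ by Minkowski's inequality. There are at most $T+M$ blocks, so
$$\mathbb E\Big(\sum_jZ_j-b\varepsilon_T\Big)_+\le2T^{-p}+(T+M)\Big[e^{1-C_\alpha\log^2T}+\Big(\frac{2C_Lbm}{T\wedge M}\Big)^k\Big].$$
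The right side is $2T^{-p}+O\big(T^{1-k/2}(\log T)^{k/2+2k/r_\alpha}\big)$, which is at most $T^{-\mu}$ for large $T$. Divide by $b$ and use $b\varepsilon_T\ge1$. □

This completes the proof of Theorem 1.

### A.3 Initial values

This subsection justifies the remark on initial values in Section 3.2. Let $f_0$ be nonrandom, and extend the stationary inputs to all $t\in\mathbb Z$. Suppose that Condition 1 holds for the stationary forecasts
$$\tilde f_{\theta t}=\sum_{j\ge0}B^j\big(\omega+As_\lambda(Y_{t-1-j})\big)$$
and the corresponding stationary solution of (5).

Then $\mathbb E\|Y_t\|_1<\infty$ by (5), so $F=\sup_\Theta\|\tilde f_{\theta0}\|_1$ is integrable by (2). The stationary processes satisfy (6): start the induction at time $-n$ from zero and let $n\to\infty$. Step 3 thus gives $\sup_\Theta|\tilde D|\le2\varepsilon_T+2U$ for their gap $\tilde D$.

Since $f_{\theta t}-\tilde f_{\theta t}=B^t(f_0-\tilde f_{\theta0})$,
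$$\sup_\Theta|D-\tilde D|\le\frac{\|f_0\|_1+F}{(1-\overline B)(T\wedge M)}.$$
Adding this quantity to $U$ raises $\mathbb EU/\varepsilon_T$ by $O(T^{-1/2})$. Inequality (10) does not use stationarity, so the rest of Step 3 applies unchanged when $\nu<1/2$.

## B The constant when the losses mix relative to the data

The argument below is the method of Hansen (1996) for Lipschitz classes of mixingales, combined with (10).

**Proposition B.1.** *Consider the forecasts (1)–(2) under Condition 1 and (9). For every fixed $\sigma>0$, inequality (8) holds with probability $1-o(\log^{-1}T)$, uniformly in $\tau$.*

*Proof.* Fix $q\in(p+2,k)$ and $\beta\in(p/q,1)$. Below, $C$ denotes constants free of $T$, $\theta$ and $\tau$. Two published results are used.

- Ibragimov's inequality (Davidson, 1994, Theorem 14.2) gives $\|\mathbb E(X|\mathcal G)-\mathbb EX\|_{L_q}\le6\,\alpha(\mathcal G,\sigma(X))^{1/q-1/k}\|X\|_{L_k}$.
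- The square function inequality of Burkholder (1973), with Minkowski's inequality, gives $\|\sum_t\zeta_t\|_{L_q}\le C(\sum_t\|\zeta_t\|_{L_q}^2)^{1/2}$ for martingale differences $\zeta_t$.

Let $\delta=\|\theta-\dot\theta\|_1$, and let $X_t$ be $l_t(\theta)-l_t(\dot\theta)$ minus its mean. Use (6), and apply Ibragimov's inequality with (9) to each loss separately. For $0\le m\le t$ this gives
$$\|\mathbb E_{t-m}X_t\|_{L_q}\le\kappa_m:=12C_L\min\{\delta,\bar\alpha(m)^{1/q-1/k}\}.$$
Since $\min\{x,y\}\le x^\beta y^{1-\beta}$, we have $\sum_m\kappa_m\le C\delta^\beta$. Write
$$X_t=\mathbb E_0X_t+\sum_{m=0}^{t-1}(\mathbb E_{t-m}-\mathbb E_{t-m-1})X_t .$$
For fixed $m$, the summands are martingale differences in $t$ with $L_q$ norm at most $2\kappa_m$. Hence
$$\|D(\theta)-D(\dot\theta)\|_{L_q}\le\sum_t|w_t|\kappa_t+C\Big(\sum_tw_t^2\Big)^{1/2}\sum_m\kappa_m\le CT^{-1/2}\delta^\beta .$$
The same computation for a single loss gives $\|D(\theta)\|_{L_q}\le CT^{-1/2}$.

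For $j\ge0$, take a $2^{-j}$-net of $\Theta$ with at most $C2^{jp}$ points. For $j\ge1$, link each of its points to a nearest point of the preceding net. The maximum of $n$ variables has $L_q$ norm at most $n^{1/q}$ times the largest individual norm. Summing along the links and using continuity of $D$,
$$\Big\|\sup_\Theta|D|\Big\|_{L_q}\le CT^{-1/2}\sum_{j\ge0}2^{j(p/q-\beta)}\le CT^{-1/2}.$$
By (10) and Jensen's inequality, the regret has $L_q$ norm $O(T^{-1/2})$. By Markov's inequality, (8) fails with probability $O((\log T)^{-q/2})=o(\log^{-1}T)$. □
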